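# Identifiability of Sparse Hidden Markov Models from Short Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models (HMMs) are a basic tool for modeling sequential data. Moment-based estimators use the joint law of a window of consecutive outputs, so it matters how long a window must be to determine the model. For almost all dense transition matrices on $n$ states, $O(\log n)$ outputs suffice. For sparse transitions, this was known when the states can be covered by long disjoint cycles, which excludes even birth–death chains. We remove this restriction. Fix an alphabet of size $m\ge2$ and consider irreducible transition patterns of degree $\Delta$ that admit an invertible matrix. We prove that the worst-case window for generic identifiability is $\Theta(\Delta^{1/m}\log n/\log\Delta)$. In particular, it is logarithmic for every such pattern of bounded degree. We also disprove the conjecture of Sharan, Kakade, Liang and Valiant that invertibility can replace genericity of the transition matrix. A logarithmic window nevertheless suffices for every irreducible, invertible transition matrix of bounded degree whose support is symmetric or expanding, and almost every emission matrix.

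## 1 Introduction and related work

Hidden Markov models describe a sequence as noisy readings of an unobserved Markov chain. When the hidden states are to be interpreted, one needs to know that no other parameters explain the data equally well. This question of identifiability goes back to Blackwell & Koopmans (1957) and Petrie (1969). Its quantitative form asks how many consecutive outputs are required. With $m$ symbols, the law of a window of length $L$ is a table with $m^L$ entries. For a fixed alphabet, this table has size polynomial in the number $n$ of states only if $L=O(\log n)$.

Three outputs suffice for an invertible transition matrix and linearly independent emission laws (Chang, 1996; Gassiat et al., 2016). This is the basis of spectral learning (Mossel & Roch, 2006; Hsu et al., 2012), but it requires $m\ge n$. If the emission laws are merely distinct, $2n+1$ stationary outputs suffice (Alexandrovich et al., 2016). For generic parameters, Allman et al. (2009) obtained windows of length $O(n^{1/(m-1)})$, and Huang et al. (2016) obtained $O(\log n)$. Bhaskara et al. (2019) give smoothed guarantees for high-dimensional observations. Zubia & Jansen (2026) study the complexity of deciding identifiability.

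Many models allow only a few transitions out of each state. They form a null set, about which the generic logarithmic bound says nothing. Sharan et al. (2017) raised this issue. They proved that $4\lceil\log_m n\rceil+1$ outputs generically suffice if the support contains a permutation whose cycles all have length at least $2\lceil\log_m n\rceil$. They also showed that disjoint unions of short cycles need polynomially long windows. Their separate learning guarantee requires little mass on short cycles and an alphabet that is large relative to the degree.

Two questions remain. First, these results leave open the irreducible patterns that have no cover by long cycles, such as paths, trees, or any graph with a leaf. To our knowledge, the best upper bounds for them on a fixed alphabet are polynomial in $n$. Second, Sharan et al. conjectured that their exceptional null set of transition matrices is unnecessary once the matrix is invertible.

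**Contributions.** We answer the first question with matching upper and lower bounds in $n$ and the degree (Theorem 1). Short cycles turn out to be harmless in an irreducible chain of bounded degree. We answer the second question in the negative, already at polylogarithmic degree (Theorem 2). We then give two explicit conditions under which every invertible transition matrix admits a logarithmic window (Theorem 3).

## 2 Background and problem setting

An HMM $(\pi,T,O)$ on $n\ge2$ states has an initial law $\pi$, a row-stochastic transition matrix $T$, and emission probabilities $O_{xi}$ for symbols $x\in[m]$ and states $i\in[n]$. Let $D_x=\operatorname{diag}(O_{x1},\dots,O_{xn})$. The *future matrix* $F_t$ lists the law of $t$ outputs from each starting state:
$$F_t[i,x_1\dots x_t]=(D_{x_1}T\cdots D_{x_t}T\mathbf 1)_i .$$
The law of a window of length $L$ is $\pi F_L$.

A *pattern* is a directed graph $G$ on $[n]$, with loops allowed, that lists the permitted transitions. It has *degree at most $\Delta$* if each state has at most $\Delta$ in-neighbors and at most $\Delta$ out-neighbors other than itself. A *cycle cover* is a family of disjoint directed cycles containing every state, where loops and 2-cycles count as cycles. We call $G$ *admissible* if it is strongly connected and has a cycle cover. Throughout, $m\ge2$ is fixed and implicit constants depend only on $m$.

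**Discussion of assumptions and limitations.** Strong connectivity means that the chain is irreducible. It cannot be dropped, by the short-cycle example above. By the determinant expansion, a cycle cover exists exactly when $G$ supports an invertible matrix. It cannot be dropped either: if state $0$ leads to states $1$ and $2$, and both return at once to $0$, then stationary outputs reveal only a mixture of their emission laws. Every strongly connected pattern with all loops is admissible. Our results concern exact window laws, and we make no claim about conditioning or sample complexity.

**Main goal.** We ask how long a window determines a sparse HMM when its pattern is not known in advance.

**Definition 1** (identifiability). An HMM is *identifiable from length $L$* if every HMM with at most $n$ states and the same law of $L$ outputs equals it up to relabeling the states. Let $w(G)$ be the least $L$ for which this holds for Lebesgue-almost every $(\pi,T,O)$ with $T$ supported on $G$.

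**Remarks.** A *word* is a product of the matrices $T,D_1T,\dots,D_{m-1}T$, and its length is the number of factors. Since $\sum_xD_x=I$ and $T\mathbf 1=\mathbf 1$, the column space of $F_t$ is
$$V_t=\operatorname{span}\{A\mathbf 1: A\text{ a word of length at most }t\}.$$
The minors of $F_t$ are polynomials in the parameters. To show that $V_t=\mathbb R^n$ almost everywhere, it therefore suffices to exhibit one *witness*. A witness must satisfy the support and normalization constraints, but may have negative entries. The same applies when $T$ is fixed and only $O$ varies.

For irreducible $T$ with stationary law $\mu$, let $\widetilde F_t$ be the future matrix of the time reversal $\widetilde T=\operatorname{diag}(\mu)^{-1}T^\top\operatorname{diag}(\mu)$. The following criterion is standard (Chang, 1996; Allman et al., 2009; Huang et al., 2016). We include a proof in Appendix A.1.

**Lemma 1.** *Let $T$ be irreducible and invertible, and let the emission laws be distinct. If $F_t$ and $\widetilde F_t$ have rank $n$, then $(\pi,T,O)$ is identifiable from length $2t+1$, both for $\pi=\mu$ and for almost every $\pi$.*

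## 3 Pattern-level identifiability

We first fix the pattern and let its transition probabilities be generic.

**Theorem 1** (optimal window length). *Every admissible pattern $G$ of degree at most $\Delta$, where $2\le\Delta\le n$, satisfies*
$$\log_m n\;\le\; w(G)\;=\;O\!\left(\Delta^{1/m}\,\frac{\log n}{\log\Delta}\right).$$
*The upper bound also holds for stationary HMMs. For every $2\le\Delta\le n/3$, some admissible pattern of degree at most $\Delta$ has $w(G)=\Omega(\Delta^{1/m}\log n/\log\Delta)$.*

We begin with the lower bounds.

**Lemma 2.** *Every pattern has $w(G)\ge\log_m n$. Let $2\le\Delta\le n/3$ and $h=\lfloor\log_\Delta(n/3)\rfloor$. Some admissible pattern of degree at most $\Delta$ has*
$$w(G)\ge \frac{mh}{2}\left(\frac{\Delta^{1/m}}{e}-1\right).$$

*Proof.* Suppose $yF_L=0$ for a row vector $y\ne0$. Summing the columns gives $y\mathbf 1=0$. If $\pi$ is positive, then $\pi+\varepsilon y$ is an initial law with the same window law for all small $\varepsilon$. Identifiability thus requires $\operatorname{rank}F_L=n$, and in particular $m^L\ge n$.

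Now take two complete $\Delta$-ary trees of height $h$ and identify their leaves. Direct the first tree away from its root and the second toward its root $\rho$. This uses fewer than $3\Delta^h$ states. Join $\rho$ to the first root by a directed path through the remaining states, and add all loops. The pattern is admissible and has degree at most $\Delta$.

Fix any $T$ and $O$. A chain started at a leaf $i$ can visit only $h$ states before reaching $\rho$. Let $\theta_i\in\mathbb R^{mh}$ list their holding and emission probabilities. Conditioning on the arrival time at $\rho$ gives $F_L[i,\cdot]=\Psi(\theta_i)$ for a polynomial map $\Psi$ of degree at most $2L$. The coefficients of $\Psi$ depend only on the output law from $\rho$, so they are the same for all leaves. The $\Delta^h$ leaf rows can therefore be independent only if
$$\Delta^h\le\binom{2L+mh}{mh}\le\left(e\Big(1+\frac{2L}{mh}\Big)\right)^{mh}.\qquad\square$$

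The main work is the matching rank bound.

**Lemma 3.** *For $G$ as in Theorem 1, there is $t=O(\Delta^{1/m}\log n/\log\Delta)$ such that $F_t$ has rank $n$ for almost every $(T,O)$ with $T$ supported on $G$.*

The proof is in Appendix A.2. Its witness runs around the cycles of a cover and passes between them with small probability $\varepsilon$. Certain combinations of words vanish at $\varepsilon=0$. Their first-order terms either read a label on the current state or force a passage to the next cycle. A state can therefore be recognized by labels spread over many short cycles. Separating states by random labels is a classical idea for automata (Trakhtenbrot & Barzdin, 1973), and Sharan et al. (2017) use it for HMMs.

*Proof of Theorem 1.* The reversed pattern is also admissible and has degree at most $\Delta$. Time reversal is a diffeomorphism between the stochastic matrices with support $G$ and those with the reversed support. By Lemma 3, both $F_t$ and $\widetilde F_t$ have rank $n$ almost everywhere. The cycle cover is a witness for $\det T\neq0$, so Lemma 1 gives the upper bound.

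The lower bounds follow from Lemma 2. Use its second bound when $\Delta^{1/m}\ge2e$ and its first bound otherwise. $\square$

**Remark on denser patterns and stationarity.** A witness remains a witness when edges are added. Thus $\Delta$ may be taken to be the degree of any admissible spanning subgraph. Lemma 2 uses that $\pi$ is unknown. For stationary models, counting emission parameters still gives the lower bound $\Omega(\log n)$, so the window is $\Theta(\log n)$ at bounded degree in both settings.

## 4 Matrix-level identifiability

We now fix $T$ and let only the emissions be generic. This is the setting of the conjecture of Sharan et al. (2017). Symmetries of $T$ create an obstruction that its pattern does not show.

**Theorem 2** (interchangeable states). *Let $T$ be irreducible and invariant under all permutations of some $k$ states. If $\binom{L+m-1}{m-1}\le k(m-1)$, then for almost every $O$ the stationary HMM is not identifiable from length $L$.*

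*Proof.* Let $o_1,\dots,o_k\in\mathbb R^{m-1}$ be the emission parameters of these states, and fix all other parameters. Each window probability is a symmetric polynomial of degree at most $L$ in $o_1,\dots,o_k$. By the fundamental theorem on multisymmetric polynomials, it is a polynomial in the power sums $\sum_i o_i^{\nu}$, over multi-indices $\nu$ with $1\le|\nu|\le L$.

There are fewer than $k(m-1)$ such sums. The map sending $(o_1,\dots,o_k)$ to these sums has constant rank near almost every point, so its fibers there have positive dimension. Only finitely many points of a fiber can be relabelings of the given model. $\square$

To refute the conjecture, take a clique on $k\le n-2$ states and a path on the other states. Join both ends of the path to every clique state. Let $T=(2I+S)/3$, where $S$ is the simple random walk on this graph. All eigenvalues of $T$ are at least $1/3$, and its support contains a Hamiltonian cycle. Yet Theorem 2 rules out every $L\le k^{1/(m-1)}-1$.

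For $k=\lceil(\log n)^m\rceil$, the degree is polylogarithmic and no logarithmic window suffices. For $k=n-2$ and $m=2$, even $n-3$ outputs do not suffice.

For the positive direction, define the *rank expansion*
$$\varphi(T)=\min_{\emptyset\ne B\subsetneq[n]}\frac{\operatorname{rank}T[B^c,B]}{\min(|B|,|B^c|)}.$$

**Theorem 3** (every transition matrix). *Let $T$ be irreducible and invertible. For almost every $O$, the stationary HMM is identifiable*

*(a) from length $8\lceil\varphi(T)^{-1}\log_2n\rceil+1$;*

*(b) from length $O(\Delta^{10}\log n)$, if the support of $T$ is symmetric and has degree at most $\Delta$.*

Part (b) does not require reversibility. To interpret part (a), let $\partial B$ be the set of states outside $B$ with a transition into $B$. If the degree is at most $\Delta$, each column of $T[B^c,B]$ has at most $\Delta$ nonzero entries. A column basis meets every nonzero row, so
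$$\operatorname{rank}T[B^c,B]\ge|\partial B|/\Delta. \tag{1}$$
Thus (a) gives a logarithmic window for every invertible weighting of a bounded-degree directed expander.

Both parts rest on a growth argument that uses only $D=D_1=\operatorname{diag}(d)$. Set
$$W_0=\operatorname{span}\{\mathbf 1\},\qquad U_t=TW_t,\qquad W_{t+1}=U_t+DU_t .$$
These spaces increase with $t$, and $W_t\subseteq V_t$. Write $\mathbb R^B$ for the vectors supported on $B$. We call $B$ *resolved at time $t$* if, for some $d$ with support exactly $B$, the coordinate restriction $U_t\to\mathbb R^B$ is onto.

**Lemma 4.** *Let $T$ be invertible. If $B$ is resolved at time $t$, then some $B'\supseteq B$ with $|B'|\ge|B|+\operatorname{rank}T[B^c,B]$ is resolved at time $t+2$.*

*Proof.* For the given $d$ we have $DU_t=\mathbb R^B$. Hence $W_{t+2}$ contains $\mathbb R^B+T\mathbb R^B$, which has dimension $|B|+\operatorname{rank}T[B^c,B]$. Since $T$ is invertible, $U_{t+2}$ has at least this dimension.

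The coordinate functionals indexed by $B$ are independent on $U_{t+2}\supseteq U_t$. Extend them to a maximal independent family of coordinates, indexed by $B'$. Now give $d$ small nonzero values on $B'\setminus B$. The restriction $U_{t+2}\to\mathbb R^{B'}$ remains onto, because a nonzero minor stays nonzero. $\square$

*Proof of Theorem 3(a).* Write $\varphi=\varphi(T)\in(0,1]$ and $r=\lceil\varphi^{-1}\log_2n\rceil$. A single state is resolved at time $0$. While $|B|\le n/2$, each use of Lemma 4 multiplies $|B|$ by at least $1+\varphi$. Afterwards, each use multiplies $|B^c|$ by at most $1-\varphi$. Each phase takes at most $r$ uses, so $[n]$ is resolved at time $4r$. This gives a witness for $\operatorname{rank}F_{4r}=n$. Since $\varphi(\widetilde T)=\varphi(T)$, Lemma 1 applies. $\square$

Part (b) is proved in Appendix A.3.

## 5 Conclusion

We have determined the worst-case window for generic HMMs on admissible patterns, up to a factor depending only on the alphabet. At bounded degree it is logarithmic, regardless of the cycle lengths. For a fixed transition matrix, invertibility and long cycles do not guarantee a logarithmic window, while bounded degree together with symmetric or expanding support does. We do not know whether bounded degree alone suffices for every irreducible invertible matrix. The optimal dependence on the degree for stationary models and finite-sample versions of our bounds also remain open.

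## A Theoretical results

Two proofs use the following fact.

**Lemma 5.** *Let $(\beta_p)$ be independent fair bits. Let $p_1,\dots,p_R$ be distinct indices, and let $p'_k\ne p_k$ for every $k$. Then $\Pr(\beta_{p_k}=\beta_{p'_k}\text{ for all }k)\le2^{-R/2}$.*

*Proof.* The edges $p_kp'_k$ form a graph with at least $R$ non-isolated vertices. A spanning forest has at least $R/2$ edges, and the equalities along a forest are independent. $\square$

### A.1 Proof of Lemma 1

For a string $u$ of length $t$, let $Z[u,i]$ be the probability that the first $t$ outputs are $u$ and state number $t+1$ is $i$. If $\pi=\mu$, then $Z$ equals $\widetilde F_t^\top\operatorname{diag}(\mu)T$ up to row order, and has rank $n$. Since $Z$ is linear in $\pi$, it also has rank $n$ for almost every $\pi$.

Write $F=F_t$. The probability of the string $uxv$ is $(ZD_xTF)[u,v]$. Suppose a second model, marked by primes, has the same window law. Summing over $x$ gives $ZTF=Z'T'F'$, a matrix of rank $n$. Hence the second model has $n$ states, and $Z'=ZS$ for an invertible $S$. Canceling $Z$ gives
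$$D_xTF=SD'_xT'F',\qquad TF=ST'F'.$$
Since $T'F'$ has rank $n$, it follows that $D_xS=SD'_x$ for all $x$.

The emission laws are distinct, so every column of $S$ is a multiple of a coordinate vector. Taking row sums in $TF=ST'F'$ gives $S\mathbf 1=\mathbf 1$. Thus $S$ is a permutation matrix, and after relabeling we have $O=O'$ and $TF=T'F'$.

Summing out the last symbol gives $TF_{t-1}=T'F'_{t-1}$. The identity $F[\cdot,xv]=D_xTF_{t-1}[\cdot,v]$ now gives $F=F'$. As $F$ has rank $n$, we conclude that $T=T'$ and $\pi=\pi'$. $\square$

### A.2 Proof of Lemma 3

Set $b=\lceil\log_2\Delta\rceil+8$ and $R=8\lceil\log_2n\rceil+b$.

**Step 1: weakly coupled cycles.** Let $P$ be the permutation matrix of a cycle cover, and choose one cycle as the *root*. By strong connectivity, every other cycle $C$ can be given one *exit edge* $u_C\to v_C$ so that following exits from cycle to cycle leads to the root. The *depth* of $C$ is the number of exits on this route.

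A non-root cycle has one of four types: length $1$, length $2$, *medium* (length $3$ to $18b$), or *long*. Classify these cycles by type and parity of depth, and give the root its own class. Number the classes $1,\dots,9$. Every exit changes class. Let $\Pi_a$ be the coordinate projection onto class $a$, and put $\alpha=\sum_a a\Pi_a$. These matrices commute with $P$.

We will choose diagonal matrices $H_1,\dots,H_{m-1}$ and numbers $q_C>0$ in Step 3. Let $Q$ be the diagonal matrix equal to $q_C$ on $C$. With $u_C^+$ the successor of $u_C$ on its cycle, and sums over non-root cycles, put
$$X=\sum_Cq_C\,e_{u_C}e_{v_C}^\top,\qquad E=X-\sum_Cq_C\,e_{u_C}e_{u_C^+}^\top .$$
Consider the parameters
$$T=P+\varepsilon E,\qquad D_1=\alpha+\varepsilon H_1,\qquad D_x=H_x\quad(2\le x\le m-1).$$
The matrix $T$ is supported on $G$ and satisfies $T\mathbf 1=\mathbf 1$. Normalization determines $D_m$.

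Say that a matrix has *cost* at most $c$ if it is a limit, as $\varepsilon\to0$, of linear combinations of words of length at most $c$. The coefficients may depend on $\varepsilon$. Linear combinations preserve a cost bound, and cost bounds add under products. The matrix $P$ has cost at most $1$.

It suffices to find, for every state $i$, a matrix $N_i$ of cost at most $t$ such that $N_i\mathbf 1$ is a nonzero multiple of $e_i$. Then $V_t=\mathbb R^n$ for small $\varepsilon\ne0$, which gives a witness.

**Step 2: operations of constant cost.** We call the following matrices *actions*, where $h$ is any real number:

- $\Pi_a$;
- $H_x-hI$;
- $\Pi_a(Q-hI)$, for a class $a$ of cycles of length $1$ or $2$;
- $X$.

We claim that $P^9YP^9$ has cost $O(1)$ for every action $Y$. Define
$$M_a=(D_1-aI)T,\qquad \Phi_a=\prod_{a'\ne a}\frac{M_{a'}}{a-a'},$$
with the product in any fixed order. At $\varepsilon=0$ we have $\Phi_a=\Pi_aP^8$. This proves the claim for $\Pi_a$.

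Suppose $N=N_0+\varepsilon N_1+O(\varepsilon^2)$ satisfies $\Pi_aN_0=0$ and $N_0\Pi_{a'}=0$. Expanding to first order gives
$$\varepsilon^{-1}\Phi_aN\Phi_{a'}\longrightarrow P^8\,\Pi_aN_1\Pi_{a'}\,P^8. \tag{2}$$
We apply (2) in three ways.

*Labels.* Take $N=M_a$ and $a'=a$. Then $N_0=(\alpha-aI)P$ and $N_1=H_1P+(\alpha-aI)E$, so the limit is $\Pi_aP^8H_1P^9$. Summing over $a$ gives $P^8H_1P^9$. For $x\ge2$, the matrix $H_xP$ has cost at most $1$ directly.

*Exit weights.* Take $N=T^2-I$ and let $a'=a$ be a class of cycles of length $\ell\in\{1,2\}$. Then $P^2=I$ on this class, and
$$\Pi_aN_1\Pi_a=\Pi_a(PE+EP)\Pi_a=-\tfrac2\ell\,\Pi_aQ .$$

*Exits.* Take $N=M_{a'}M_a$ with $a\ne a'$. The terms of $N_1$ containing $H_1$ preserve classes and so do not contribute to (2). The term $(\alpha-a'I)P(\alpha-aI)E$ is annihilated by $\Pi_a$ on the left. What remains is
$$\Pi_aN_1\Pi_{a'}=-(a-a')^2\,\Pi_aX\Pi_{a'}P .$$
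Rescaling and summing over $a\ne a'$ gives $P^8XP^9$. This proves the claim.

A *schedule* is a product $P^{t_0}Y_1P^{t_1}\cdots Y_kP^{t_k}$ of actions $Y_j$ and waiting times $t_j\ge18$. By the claim, it has cost $O(\sum_jt_j)$.

Each factor has at most one nonzero entry per row. We can therefore view $e_i^\top$ as a *token* that starts at $i$ and is moved by the successive factors:

- $P$ advances it one step along its cycle.
- A diagonal action kills it if the entry at its current state is zero.
- $X$ moves it from $u_C$ to $v_C$, and kills it anywhere else.

For a schedule $N$, we have $(N\mathbf 1)_i\ne0$ exactly when token $i$ survives. To *reject the value $h$* means to apply $H_x-hI$ or $\Pi_a(Q-hI)$.

**Step 3: random labels.** Give each non-root cycle a *tag* of $b$ bits. Choose the tags uniformly, subject to the rule that cycles exiting to the same state have different tags. At most $\Delta$ cycles exit to any one state. Hence any $s$ specified tags take any specified values with probability at most
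$$(2^b-\Delta)^{-s}\le2^s\,2^{-bs}. \tag{3}$$
Store the tags as follows.

- *Length $1$ or $2$.* Let $k=\lceil2^{b/m}\rceil$. Encode the tag injectively as a value of $(H_1,\dots,H_{m-1},Q)$ in $[k]^m$, constant on the cycle.
- *Medium, of length $\ell$.* Let $k'=\lceil2^{b/(3m-3)}\rceil$ and $\Lambda_\ell=\{\ell k'+1,\dots,\ell k'+k'\}$. All $H_x$ take values in $\Lambda_\ell$ on this cycle. Encode the tag injectively in their $3(m-1)$ values at $u_C$ and the two preceding states.
- *Long.* Let $H_1$ store one bit at each state. The states $18,36,\dots,18b$ steps before $u_C$ store the tag. The others store independent fair bits.
- *Root.* If its length is at least $18R$, let $H_1$ store independent fair bits on it. Otherwise, let $H_1$ be the indicator of one state $\rho$ on it.

Cycles of equal length use the same encoding. Unspecified entries of the $H_x$ are $0$, and unspecified $q_C$ are $1$.

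**Step 4: the schedule $N_i$.** We follow token $i$ toward the root, with one *stage* for each cycle visited. A stage on a cycle $C$ of length $\ell$ starts with the action $\Pi_a$ for the class of $C$. It then continues according to the first applicable case below. To *read* a stored bit means to reject the value opposite to the one at the position of token $i$.

1. If $\ell\ge18R$, read $R$ bits at intervals of $18$ steps. End the schedule.
2. If $C$ is the root, wait until token $i$ is at $\rho$ and reject the value $0$ of $H_1$. End the schedule.
3. If $C$ is long, put $s=\lfloor(\ell-1)/18\rfloor\ge b$. Read the bits $18s,\dots,36,18$ steps before $u_C$, at intervals of $18$ steps. Apply $X$ after another $18$ steps.
4. If $\ell\le2$, reject the $k-1$ wrong values of each of the $m$ coordinates of the encoded tag. Then apply $X$ when token $i$ is at $u_C$.
5. If $C$ is medium, first test its length. For each medium length $\ell'\ne\ell$, reject all values of $H_1$ in $\Lambda_{\ell'}$, at intervals of $18\ell'$ steps. A token on a medium cycle of length $\ell'$ is at the same state at these times, so it dies. Next reject the $k'-1$ wrong values of each of the $3(m-1)$ coordinates of the encoded tag, at times when token $i$ is at the corresponding state. Then apply $X$ when it is at $u_C$.

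We count a stage of type 4 or 5 as reading the $b$ tag bits. The schedule also ends after the first stage that brings the total number of bits read to at least $R$. Token $i$ survives, and it never reads the same bit twice. The times of all actions can be fixed independently of the random labels.

Stages of types 1 and 2 cost $O(R)$. A stage of type 3 costs $O(s)$ and reads $s<R$ bits. A stage of type 4 costs $O(k)=O(\Delta^{1/m})$. A stage of type 5 costs $O(b^2k')$, which is also $O(\Delta^{1/m})$ because $3m-3>m$. The total cost is therefore
$$O\!\left(R+\Delta^{1/m}R/b\right)=O\!\left(\Delta^{1/m}\log n/\log\Delta\right).$$

**Step 5: all other tokens die.** Fix $j\ne i$. The route of token $j$ under $N_i$ does not depend on the random labels. Neither does the outcome of its class tests, length tests and exits. Assume it passes all of these.

In a stage of type 3, 4 or 5, both tokens exit at the same time from cycles of the same class. In types 4 and 5, these cycles also have equal length. Token $j$ can therefore survive the stage only if the two cycles have equal tags.

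Suppose the two routes meet, that is, reach the same state at the same time. Since $P$ is a permutation, they first meet when two different cycles exit to the same state. These cycles have different tags, so token $j$ dies. This also covers schedules ending in case 2, since survival there forces both tokens to be at $\rho$ together.

In the remaining case, the routes never meet and token $i$ reads $R'\ge R$ bits. For token $j$ to survive, each of these bits must equal a corresponding bit stored elsewhere. For tag bits this is because the two tokens exit from different cycles. For other bits it is because they occupy different states.

If all bits were independent, Lemma 5 would bound the survival probability by $2^{-R'/2}$. There are at most $R'/b$ stages, so at most $2R'/b$ tags are involved. By (3) and $b\ge8$, the actual probability is at most
$$2^{2R'/b}\,2^{-R'/2}\le2^{-R/4}<n^{-2}.$$
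A union bound over all pairs $(i,j)$ gives labels for which every $N_i\mathbf 1$ is a nonzero multiple of $e_i$. $\square$

### A.3 Proof of Theorem 3(b)

Measure distances in the undirected support of $T$. Let $B$ be a maximal set of states at pairwise distance at least $3$. Every state is within distance $2$ of $B$. We first resolve $B$, and then enlarge it using Lemma 4.

**Resolving $B$.** Form a graph $\Gamma$ on $B$ by joining states at distance at most $5$. It is connected: along any path in the support, the points of $B$ nearest to consecutive states are at distance at most $5$. Its degree is $O(\Delta^5)$.

Choose a root of $\Gamma$. Color $B$ with $O(\Delta^{10})$ colors so that the root has its own color and distinct vertices within $\Gamma$-distance $2$ have different colors. Give each vertex an independent fair bit as well. Number the possible pairs (color, bit) by $1,\dots,K$, where $K=O(\Delta^{10})$, and let $c(i)$ be the number assigned to $i$.

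Symmetry of the support gives $(T^2)_{ii}>0$. Set $d_i=c(i)/(T^2)_{ii}$ on $B$, and $d_i=0$ elsewhere. Since the states of $B$ are at distance at least $3$, the word $DT^2$ acts on $\mathbb R^B$ as $\operatorname{diag}(c)$. By interpolation, the projection $\Pi_a$ of $\mathbb R^B$ onto the states with $c(i)=a$ is a polynomial of degree less than $K$ in $DT^2$.

The matrix $J=D(T+\dots+T^5)$ also preserves $\mathbb R^B$. Its entries there are nonnegative, and are positive exactly for equal or $\Gamma$-adjacent vertices.

Put $R=4\lceil\log_2n\rceil+1$. For $i\in B$, follow a shortest path $i=p_1,p_2,\dots,p_r$ in $\Gamma$ toward the root. Stop at the root or after $R$ vertices, whichever comes first. The vector
$$z_i=\Pi_{c(p_1)}J\,\Pi_{c(p_2)}\cdots J\,\Pi_{c(p_r)}D\mathbf 1$$
lies in $W_t$ for some $t=O(KR)$ that does not depend on $i$. It is positive at $i$. It is nonzero at $j$ only if some walk $j=p'_1,\dots,p'_r$ in $\Gamma$, with pauses allowed, has the same colors and bits as the path.

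Let $j\ne i$. Colors are distinct within each closed neighborhood of $\Gamma$, so the colors alone determine at most one such walk. For the same reason, $p'_k=p_k$ would imply $p'_{k-1}=p_{k-1}$, and eventually $j=i$. Hence $p'_k\ne p_k$ for every $k$.

If $p_r$ is the root, no such walk exists. Otherwise $r=R$, and by Lemma 5 the bits agree with probability less than $n^{-2}$. By a union bound, some choice of bits makes every $z_i$ a nonzero multiple of $e_i$.

For this choice, $\mathbb R^B\subseteq W_t$, and so $T^2\mathbb R^B\subseteq U_{t+1}$. The matrix $(T^2)[B,B]$ is diagonal and invertible. Thus $B$ is resolved at time $t+1$.

**Resolving the remaining states.** Let $B\subseteq B'\subsetneq[n]$. Every state outside $B'$ lies in $\partial B'$ or is adjacent to it. Hence $|\partial B'|\ge|B'^c|/(\Delta+1)$, and (1) gives
$$\operatorname{rank}T[B'^c,B']\ge\frac{|B'^c|}{\Delta(\Delta+1)}.$$
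After $O(\Delta^2\log n)$ uses of Lemma 4, all states are resolved. This gives a witness for $\operatorname{rank}F_{t'}=n$ with $t'=O(\Delta^{10}\log n)$.

The time reversal $\widetilde T$ is invertible and has the same support, so the same holds for $\widetilde F_{t'}$. Lemma 1 completes the proof. $\square$
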